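# Basis-free randomized algorithms for parameter-dependent differential linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

Randomized algorithms are presented for linear matrix inequalities whose unknown is a function of a time-varying parameter and appears together with its derivative. No basis is prescribed for this function. The data are assumed Lipschitz continuous and the coefficient of the derivative constant. Infeasibility is understood relative to a given margin and a given bound on the unknown.

The first algorithm works on-line for any exogenous parameter process that can be simulated. It either proves infeasibility for all functional forms or produces a history-dependent solution with violation probability at most $\epsilon$. When a normalized speed $\chi$ of the data is fixed, it runs in polynomial time, and its number of samples is nearly linear in $1/\epsilon$ and independent of the parameter dimension. Conversely, every algorithm that accesses the data by evaluation needs $2^{\Omega(\sqrt\chi)}/\epsilon$ evaluations in the worst case.

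For a parameter uniformly distributed on a box and a fixed normalized Lipschitz constant, a second algorithm finds an explicit memoryless probabilistic solution. Its running time is polynomial in the parameter dimension and quasi-polynomial in the remaining size and $1/\epsilon$.

**Keywords:** randomized algorithms, differential linear matrix inequalities, gain scheduling, probabilistic solutions, computational complexity.

## 1. Introduction

Analysis and design of gain-scheduled systems with bounded parameter rates lead to a differential linear matrix inequality (LMI) [21, 1]. Its unknown, typically a Lyapunov matrix, is a function of the parameter, so the problem has infinitely many variables as well as infinitely many constraints. Expanding the unknown in a few basis functions is conservative, because failure says nothing about functions outside their span. Refining a grid or raising a polynomial degree, as in [15] and in current software [22], reduces this conservatism, but at a cost exponential in the parameter dimension.

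Randomization deals with the infinitely many constraints. Building on Polyak and Tempo [18], Oishi [17] gave algorithms that either find a probabilistic solution or detect approximate infeasibility, in a number of iterations independent of the parameter dimension. Those algorithms, like the scenario approach [3], require finitely many variables. For a parameter-dependent Lyapunov function a parametrization must therefore be chosen first [16]. Scenario optimization with certificates [5] avoids this choice when different parameter values are not coupled, but the derivative does couple them.

This paper obtains the alternative of [17] for the infinite-dimensional problem itself. Its first contribution is an on-line algorithm whose report of infeasibility excludes every solution with the prescribed margin and bound. The algorithm needs a simulator of the parameter process but no structure in the parameter set. It is polynomial whenever the data vary at most a fixed multiple faster than the classical theory of slow variation [4] allows.

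The second contribution is a lower bound. It shows that the dependence on $1/\epsilon$ is optimal up to logarithms and that the dependence on the speed cannot be polynomial.

The third contribution concerns memoryless solutions on a box with the uniform distribution. If any solution with a margin exists, then some probabilistic solution uses a number of parameters bounded independently of the parameter dimension. Such a solution can be found in time polynomial in that dimension. We are not aware of an earlier method for differential LMIs that competes with all functional forms at a cost subexponential in the parameter dimension.

Several ideas come from elsewhere. Sampled trees are used for planning [9] and for multistage robust optimization [12], where the exponent of the inverse accuracy grows with the number of stages. We avoid this growth with trees of several levels of detail, in the spirit of multilevel Monte Carlo [7]. History-dependent Lyapunov matrices appear in [10]. The lower bound combines secret sharing [20] with the soundness argument of the sum-check protocol [11]. The selection of parameters follows the junta theorems of Friedgut [6] and Austin [2].

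Section 2 states the problem. Section 3 gives the on-line algorithm and Section 4 the lower bound. Section 5 treats memoryless solutions, Section 6 gives an application, and Section 7 concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\overline\lambda[\cdot]$ for the largest eigenvalue, and $\mathbb E$ for expectation. We put $a_+=\max\{a,0\}$ and $X-X=\{x-x':x,x'\in X\}$. All maps are assumed measurable.

## 2. Problem

Consider symmetric $m\times m$ matrices
$$V(x,\theta)=V_0(\theta)+\sum_{i=1}^n x_iV_i(\theta),\qquad W(x)=\sum_{i=1}^n x_iW_i,$$
where $\theta\in\Theta\subseteq\mathbb R^p$. The differential LMI asks for a function $x(\theta)$ such that
$$V(x(\theta),\theta)+W\Big(\sum_{i=1}^p v_i\,\partial_i x(\theta)\Big)\prec O \tag{1}$$
for all $\theta\in\Theta$ and all admissible rates $v$. Along a parameter trajectory it reads
$$V(x(t),\theta(t))+W(\dot x(t))\prec O. \tag{2}$$

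Let $\mathcal T$ be a set of admissible trajectories $\mathbb R\to\Theta$, for example those obeying a rate bound. Let $X\subset\mathbb R^n$ be a compact convex set described by an LMI, with a known inner ball and a known outer ball. The *size* of $X$ comprises the size of this LMI and the logarithm of the ratio of the two radii.

A *deterministic solution with margin* $\eta>0$ assigns to every trajectory in $\mathcal T$ a locally absolutely continuous $x:\mathbb R\to X$ with two properties. The value $x(t)$ depends only on the trajectory up to time $t$, and the left side of (2) is $\preceq-\eta I$ almost everywhere. The solution is *memoryless* if $x(t)$ is a function of $\theta(t)$. When the sets of parameters and rates are compact, every continuously differentiable solution of (1) is of this kind for some $X$ and $\eta$.

**Problem 1.** Given $\eta>0$ and $0<\epsilon<1$, either satisfy (2) with probability at least $1-\epsilon$, or conclude that no deterministic solution with margin $\eta$ exists. □

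The theorems below specify the probability in each case.

**Assumption 2.** There are known positive numbers $L,M,D$ such that, for all $x,x'\in X$, all trajectories in $\mathcal T$, and all $s,t$,
$$\|V(x,\theta(t))-V(x,\theta(s))\|\le L|t-s|,$$
$$\|V(x,\theta(t))-V(x',\theta(t))\|\le M,\qquad \|W(x-x')\|\le D.\qquad\square$$

We define the *normalized speed*
$$\chi:=LD/\eta^2 .$$
If one solves the frozen LMI at intervals of order $\eta/L$ and interpolates, the derivative term has order $\chi\eta$. Frozen-time design thus works for small $\chi$. We allow any value of $\chi$.

## 3. On-line algorithm

This section contains the main result. We use the following access to the parameter.

**Assumption 3.** The trajectory has a probability law $P$ on $\mathcal T$ and is independent of the random numbers of the algorithm. Given a past up to any time, we can sample an admissible continuation from the conditional law. □

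Put
$$\tau:=\frac{\eta}{12L},\qquad H:=2\lceil144\chi\rceil,\qquad T:=\frac{H\tau}{2},\qquad K:=\Big\lceil\frac{12M}{\eta}\Big\rceil,\qquad J:=\Big\lceil\log_2\frac1\epsilon\Big\rceil,$$
$$N:=\big\lceil2H(J+1)\big(1+n\ln(7H^2K)\big)\big\rceil,\qquad \gamma:=\frac{\eta}{36H},\qquad \zeta_k:=-\frac{3\eta}{4}+3k\gamma .$$

A *node* is a past of the parameter. A random *tree of height $r$ and level $j$* rooted at a node is defined recursively. For $r=1$ it is the root alone. For $r>1$ and each $i=0,\dots,j$, sample $N2^{j-i}$ continuations of duration $\tau$, and attach to each a tree of height $r-1$ and level $i$. All these draws are conditionally independent. Thus many children are examined coarsely and a few are examined finely.

A *plan* on a tree assigns to each node a polygon $(x_0,\dots,x_K)\in X^{K+1}$, to be traversed in time $\tau$ in $K$ equal time steps. Each child starts where its parent ends. The cost of a node whose latest parameter value is $\theta$ is
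$$\max_{1\le l\le K}\ \max_{l'\in\{l-1,l\}}\overline\lambda\Big[V(x_{l'},\theta)+\frac K\tau W(x_l-x_{l-1})\Big].$$
The cost of a plan is the largest cost of its nodes. Minimizing it is a finite semidefinite program.

**Algorithm 4.** For $a=0,1,\dots$, window $a$ constructs a function $x^a$ on $[aT,(a+2)T]$ as follows.

0. Set $k:=0$ and $j:=J$.

1. At time $aT+k\tau$, draw a fresh tree of height $H-k$ and level $j$ rooted at the observed past. Compute a plan whose cost is within $\gamma$ of the minimum. If $k\ge1$, the root polygon is required to start at the current value of $x^a$.

2. Accept the tree if the computed cost is at most $\zeta_k+\gamma$.

   *Case 1: it is accepted.* Let $x^a$ follow the root polygon for time $\tau$, and set $k:=k+1$.

   *Case 2: it is rejected and $k=0$.* Stop the whole algorithm.

   *Case 3: it is rejected and $k\ge1$.* Set $j:=j-1$. If $j<0$, the window *fails*: keep $x^a$ constant from then on and end the window.

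3. If $k<H$, return to Step 1.

The output is $x=x^0$ on $[0,T]$. On $[aT,(a+1)T]$ with $a\ge1$, it is
$$x(t)=(1-u)x^{a-1}(t)+u\,x^a(t),\qquad u=t/T-a.\qquad\square$$

Computation is taken to cause no delay.

**Theorem 5.** *Under Assumptions 2 and 3, Algorithm 4 has the following properties.*

*(a) The total number of nodes drawn in one window is at most*
$$\overline k:=\frac2\epsilon\,(H+J)\big(N(J+1)+1\big)^{H-1}.$$
*Apart from one simulation and one evaluation of $V_0,\dots,V_n$ per node, the number of arithmetic operations per window is polynomial in $\overline k$, $m$, $K$, and the size of $X$.*

*(b) If the algorithm stops, there is no deterministic solution with margin $\eta$, memoryless or not.*

*(c) For each $a\ge0$, the following event has probability at most $\epsilon$: the algorithm has not stopped by time $aT$, and*
$$V(x(t),\theta(t))+W(\dot x(t))\preceq-\frac\eta2I$$
*does not hold almost everywhere on $[aT,(a+1)T]$.*

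The proof is in Appendix A. For fixed $\chi$,
$$\overline k=\mathrm O\Big(\frac1\epsilon\big(n\ln(2K)\ln^2(2/\epsilon)\big)^H\Big).$$
This bound is polynomial in $n$ and does not involve $p$. Up to logarithms, its order in $1/\epsilon$ is the one obtained in [17] for a constant unknown.

**Remark 6.** If the parameter is a Markov process, a node only needs to store its time and its latest value. The output then depends on the trajectory only through the last $H$ sampled values. □

## 4. Lower bound

In finite dimension, complexity polynomial in the inverse margin is attainable [17]. We show that this is impossible for differential LMIs. The algorithms considered here know $\Theta,\mathcal T,P,X,W$. They learn $V$ by evaluating all of $V_0,\dots,V_n$ at parameter values of their choice, and they produce a causal, absolutely continuous, $X$-valued output.

**Theorem 7.** *Let $d\ge1$ be an integer and $0<\epsilon\le1/2$. There is a family of instances satisfying Assumptions 2 and 3 with*
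$$n,m=\mathrm O(d^3),\qquad L=M=2,\qquad D=1,\qquad \eta=\frac1{4d+2},$$
*each having a memoryless deterministic solution with margin $\eta$, for which the following holds. If a randomized algorithm satisfies (2) almost everywhere on $[0,d+1]$ with probability at least $1-\epsilon$ on every instance, then it makes more than $2^d/(128\epsilon)$ evaluations in the worst case.*

The proof is in Appendix B. Here $\chi=2(4d+2)^2$ and $d+1\le T$, so the guarantee of Theorem 5 requires $2^{\Omega(\sqrt\chi)}/\epsilon$ evaluations. The optimal power of $\chi$ in the exponent, between $1/2$ and $1$, is not determined here.

## 5. Memoryless solutions

We now seek an explicit function $x(\theta)$, computed off-line and without a model of the trajectories. Assumptions 2 and 3 are replaced by the following.

**Assumption 8.** The parameter is uniformly distributed on $\Theta=[0,1]^p$, and the rate set is $\Omega=\prod_i[-\nu_i,\nu_i]$. For some known $\kappa\ge1$,
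$$\|V(x,\theta)-V(x,\theta')\|\le\kappa\eta\,\|\theta-\theta'\|_\infty\qquad(x\in X).$$
A known number $S\ge2$ bounds $n$, $m$, all $\|V_j(\theta)\|/\eta$, and all $\nu_i\|W_j\|/\eta$. The set $X$ contains a ball of radius $1/S$, and $\|x\|\le S$ on $X$. □

The maximum norm does not hide a factor $p$. For example, if $V$ is affine in $\theta$, any $\kappa\ge2\max_{X\times\Theta}\|V\|/\eta$ satisfies the Lipschitz condition.

A *cosine polynomial* is a finite linear combination, with coefficients in $\mathbb R^n$, of the orthonormal functions
$$\psi_\alpha(\theta)=\prod_{i:\alpha_i>0}\sqrt2\cos(\pi\alpha_i\theta_i),\qquad\alpha\in\{0,1,\dots\}^p.$$
Below, $C$ denotes constants depending only on $\kappa$.

**Theorem 9.** *Under Assumption 8, suppose that a Lipschitz function $x^*:\Theta\to X$ makes the left side of (1) $\preceq-\eta I$ for almost all $\theta$ and all $v\in\Omega$. Then there is a cosine polynomial with the following properties.*

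*(a) It depends on at most $(S/\epsilon)^C$ parameters and has at most $\exp(C\ln^2(S/\epsilon))$ terms. Each term involves at most $C\ln(S/\epsilon)$ parameters.*

*(b) Outside a set of $\theta$ of volume at most $\epsilon$, it satisfies (1) for all $v\in\Omega$.*

The polynomial need not take values in $X$. Requirements such as positivity of a Lyapunov matrix should therefore be included as blocks of $V$.

To compute such a solution, let $P'$ be any samplable distribution of $(\theta,v)\in\Theta\times\Omega$ whose first marginal is uniform. Given $0<\delta<1$, put
$$R:=\lceil\log_2(2/\delta)\rceil,\qquad N':=\lceil\epsilon^{-1}\ln(R/\delta)\rceil,\qquad\beta:=1/(8N').$$
The *influence* of the $i$th parameter is
$$\iota_i:=\eta^{-1}\sum_f\mathbb E|f(\theta)-f(\theta^{(i)})|,$$
where $f$ runs over the entries of $V_0,\dots,V_n$, and $\theta^{(i)}$ is $\theta$ with its $i$th coordinate resampled. For the cosine polynomial with coefficient vector $c$, let $\ell(c;\theta,v)=(\lambda/\eta+1/2)_+$, where $\lambda$ is the largest eigenvalue in (1). The numbers $\zeta,\overline p,G$ and the set $\mathcal A(\mathcal I)$ used below are defined from $\beta$ in Appendix C.

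**Algorithm 10.**

1. Estimate all $\iota_i$ within $\zeta/3$, with confidence $1-\delta/2$. Let $\mathcal I$ consist of the $\min\{p,\overline p\}$ indices with the largest estimates.

2. Over $c=(c_\alpha)_{\alpha\in\mathcal A(\mathcal I)}$ with $\|c\|\le S$, make $k=\lceil(SG/\beta)^2\rceil$ projected stochastic subgradient steps for $\ell$, sampling from $P'$. Start at zero, use step size $S/(G\sqrt k)$, and average the iterates.

3. If the resulting polynomial satisfies (1) at $N'$ fresh samples from $P'$, output it. Otherwise return to Step 2. After $R$ unsuccessful attempts, stop with no output. □

**Theorem 11.** *Under Assumption 8, Algorithm 10 has the following properties.*

*(a) The number of evaluations of the data is at most*
$$p\ln(2p/\delta)\,(S/\beta)^C+\exp\big(C\ln^2(S/\beta)\big).$$
*The number of arithmetic operations is at most $p$ times a bound of the same form.*

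*(b) If a function $x^*$ as in Theorem 9 exists, the probability of stopping with no output is at most $\delta$.*

*(c) The probability of outputting a polynomial that violates (1) with $P'$-probability greater than $\epsilon$ is at most $\delta$.*

Both theorems are proved in Appendix C. One may replace every sampled rate by the worst of the $2^{|\mathcal I|}$ relevant vertices of $\Omega$. Statement (c) then holds for all rates simultaneously, and the additional factor in the cost is bounded independently of $p$.

**Remark 12.** Theorem 9 has no deterministic counterpart, and its order $\ln(1/\epsilon)$ of interaction is sharp. For $w\le p$, consider
$$f(\theta)=\operatorname{sgn}\Big(\prod_{i\le w}(2\theta_i-1)\Big)\min_{i\le w}|2\theta_i-1|.$$
This function is 2-Lipschitz in the maximum norm, and the LMI $|x(\theta)-f(\theta)|<1/2$ has a solution with margin $1/2$.

Suppose each term of $x$ involves fewer than $w$ parameters. Then its alternating sum over the $2^w$ points obtained by the reflections $\theta_i\mapsto1-\theta_i$, $i\le w$, vanishes. Wherever $|f|>1/2$, the LMI is therefore violated at one of these points. That region has volume $2^{-w}$, so the violation probability is at least $4^{-w}$. In particular, for $w=p$ every deterministic solution needs a term involving all parameters. □

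## 6. Application to gain-scheduled control

Consider $\dot\xi=A(\theta)\xi+B(\theta)u$. Suppose that $\|A\|+\|B\|\le b_0$, and that $\|\dot A\|+\|\dot B\|\le b_1$ along admissible trajectories. For $0<q<1$, take
$$X=\{(Q,Y):qI\preceq Q\preceq I,\ \|Y\|\le1\}$$
and the synthesis inequality
$$AQ+QA^{\mathrm T}+BY+Y^{\mathrm T}B^{\mathrm T}-\dot Q\prec O. \tag{3}$$
Assumption 2 holds with $M=4b_0$, $L=2b_1$, and $D=1$.

**Corollary 13.** *Fix $b_0,b_1,q,\eta$. Suppose that Assumption 3 holds and that (3) has a deterministic solution with margin $\eta$. For an $\epsilon$ depending only on these four numbers, the feedback $u=YQ^{-1}\xi$ produced by Algorithm 4 gives*
$$\limsup_{t\to\infty}t^{-1}\ln\|\xi(t)\|\le-\eta/8$$
*with probability one. The numbers of simulations, evaluations, and other operations per unit time are polynomial in the state and input dimensions and independent of $p$.*

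The proof is in Appendix D.

## 7. Conclusion

The alternative between a probabilistic solution and approximate infeasibility extends to differential LMIs without any choice of basis. For a simulable parameter process and fixed normalized speed, it is achieved on-line in polynomial time, with a nearly optimal order in $1/\epsilon$. For a uniform parameter on a box and a fixed normalized Lipschitz constant, it is achieved by an explicit function in time polynomial in the parameter dimension.

These are complexity results: the exponents are large, and no claim of practical efficiency is made. Whether the quasi-polynomial term in Theorem 11 can be made polynomial remains open.

## A. Proof of Theorem 5

**Lemma 14.** *If a deterministic solution with margin $\eta$ exists, every tree has a plan of cost at most $\zeta_0$.*

*Proof.* Let $y$ be the solution along a trajectory, and put
$$\overline y(t)=\frac1\tau\int_{t-2\tau}^{t-\tau}y(s)\,ds\in X.$$
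A node ending at time $t'$ determines $\overline y$ on $[t',t'+\tau]$. Assign to it $x_l=\overline y(t'+l\tau/K)$. By causality, each child starts where its parent ends.

For $t\in[t',t'+\tau]$, every time $s$ in the integral is within $2\tau$ of $t'$. Averaging the inequality for $y$ gives
$$V(\overline y(t),\theta(t'))+W(\dot{\overline y}(t))\preceq(-\eta+2L\tau)I.$$
Average this again over the $l$th subinterval, and let $\widehat y$ be the mean of $\overline y$ there. The left side becomes $V(\widehat y,\theta(t'))+(K/\tau)W(x_l-x_{l-1})$.

Since $\dot{\overline y}\in\tau^{-1}(X-X)$, both $x_{l-1}-\widehat y$ and $x_l-\widehat y$ lie in $K^{-1}(X-X)$. The cost is therefore at most $-\eta+2L\tau+M/K\le-3\eta/4$. □

In the next two lemmas, a *situation $(k,j)$* means everything that has happened just before a window draws a tree of level $j$ at stage $k$.

**Lemma 15.** *Condition on a situation $(k,j)$ with $k<H-1$, and let $0\le i\le j$. The probability that the tree is accepted and that a tree of level $i$ is then rejected at stage $k+1$ is at most $2^{i-j}/(2H(J+1))$.*

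*Proof.* For a tree $\mathcal S$, let $\Phi_{\mathcal S}(x)$ be the least cost of a plan starting at $x$. Put $\rho=1/(3H^2K)$. If $x-x'\in\rho(X-X)$, changing only the first vertex of a plan shows
$$|\Phi_{\mathcal S}(x)-\Phi_{\mathcal S}(x')|\le\rho\Big(M+\frac{KD}\tau\Big)\le\rho K\eta\Big(\frac1{12}+\frac H{24}\Big)\le\gamma. \tag{4}$$
The set $X$ lies in a translate of $X-X$. In the norm with unit ball $X-X$, the volume argument thus gives a $\rho$-net $\mathcal N\subset X$ with
$$|\mathcal N|\le(1+2/\rho)^n\le(7H^2K)^n.$$

Imagine that the tree $\mathcal S$ of level $i$ at stage $k+1$ is drawn whether or not it is used. Its root is the true continuation. By Assumption 3, it is independent of the current tree and has the same law as each of the $N_i=N2^{j-i}$ subtrees of level $i$ attached to the current root.

For $x'\in\mathcal N$, put $\varphi(x')=\Pr\{\Phi_{\mathcal S}(x')>\zeta_k+2\gamma\}$. Say that $x'$ *survives* if $\Phi_{\mathcal S'}(x')\le\zeta_k+2\gamma$ for all those subtrees $\mathcal S'$. Let $\Pi$ be the largest $\varphi(x')$ over survivors, or zero if there is none. Then $\Pr\{\Pi>u\}\le\min\{1,|\mathcal N|e^{-N_iu}\}$. Integration gives
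$$\mathbb E\Pi\le\frac{1+\ln|\mathcal N|}{N_i}\le\frac{2^{i-j}}{2H(J+1)}.$$

Suppose the current tree is accepted. Let $x$ be the end of its root polygon and $x'$ a nearest net point. By (4), $x'$ survives. Rejection of $\mathcal S$ implies $\Phi_{\mathcal S}(x)>\zeta_{k+1}=\zeta_k+3\gamma$, and hence $\Phi_{\mathcal S}(x')>\zeta_k+2\gamma$. Given the current tree, this has probability at most $\Pi$. □

**Lemma 16.** *Given everything before its start, a window fails with probability at most $\epsilon/2$.*

*Proof.* Let $f_k(j)$ be the supremum, over situations $(k,j)$, of the probability that the tree is accepted and the window later fails. Then $f_{H-1}(j)=0$ for $j\ge0$. Put $f_k(-1)=1$.

After acceptance at $(k,j)$, the next stage reaches a level $i<j$ only by rejecting level $i+1$. Lemma 15 gives
$$f_k(j)\le f_{k+1}(j)+\frac1{2H(J+1)}\sum_{i=-1}^{j-1}2^{i+1-j}f_{k+1}(i).$$
If $f_{k+1}(i)\le2^{-i-1}$ for all $i$, the last term is at most $2^{-j-1}/H$. Backward induction yields
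$$f_k(j)\le\frac{H-1-k}{H}\,2^{-j-1}\qquad(0\le j\le J).$$
In particular, $f_0(J)\le2^{-J-1}\le\epsilon/2$. □

We now prove the three statements.

(a) By induction on $r$, a tree of height $r$ and level $j\le J$ has at most $2^j(N(J+1)+1)^{r-1}$ nodes. A window draws at most $H+J$ trees, and $2^J\le2/\epsilon$.

After matching vertices are identified, the cost is a convex function on a product of copies of $X$. Its variation is at most $M+2KD/\tau=\mathrm O(H^2K\gamma)$. The ellipsoid method [8] therefore finds a plan within $\gamma$ of optimal in the stated number of operations.

(b) If a deterministic solution with margin $\eta$ exists, Lemma 14 shows that every tree with $k=0$ is accepted.

(c) An accepted polygon has cost at most $-3\eta/4+3H\gamma=-2\eta/3$. By convexity, this bound holds along its edges with the parameter frozen. Restoring the true parameter adds at most $L\tau=\eta/12$.

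For the output, the left side of (2) is a convex combination of those for $x^{a-1}$ and $x^a$, plus $W(x^a-x^{a-1})/T$. The extra term has norm at most $D/T\le\eta/12$. Hence the required inequality holds unless window $a-1$ or $a$ fails; for $a=0$ only window $0$ matters. Lemma 16 finishes the proof.

## B. Proof of Theorem 7

*The instances.* Choose a prime $q>8d+9$ with $q=\mathrm O(d)$, and let $F$ be the field with $q$ elements. Put $\Gamma=\lfloor1/(2\epsilon)\rfloor$, so that $\Gamma\ge1/(4\epsilon)$.

Let $\Theta$ be a rooted tree with edges of unit length, realized in a Euclidean space. A vertex of depth less than $d$ has children indexed by $r\in F\setminus\{0\}$. A vertex of depth $d$ has $\Gamma$ children, which are leaves. The trajectory leaves the root at time zero, descends at unit speed through uniformly random children, and rests at a leaf. Denote its first $d$ choices by $r_1,\dots,r_d$.

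An instance is chosen at random as follows. The root gets a uniform label in $F$. A vertex of depth less than $d$ with label $s$ gets the affine function $g(r)=s+cr$, with an independent uniform $c\in F$. Its child $r$ gets the label $g(r)$. Finally, one uniformly random edge below each vertex of depth $d$ is *marked*. Along the trajectory, write $s_k$ for the label at depth $k$ and $g_k$ for the function at depth $k-1$.

The unknown is $x=(z^1,\dots,z^d)$. The set $X$ requires each $z^k$ to be a nonnegative measure of total mass at most one on the $q^2$ affine functions. Write $z^k(r,s)$ for the mass of the functions taking the value $s$ at $r$.

Let $t$ be the depth of $\theta$, and put $[u]=\min\{u_+,1\}$. The matrix in (2) is diagonal, and its entries are the following expressions minus $\eta$:
$$\dot z^k(r,s)-2[k-1-t]\qquad(1\le k\le d), \tag{5}$$
$$z^{k+1}(0,s)-z^k(r,s)-1+[t-k+1]\,\mathbf 1\{r=r_k\}\qquad(1\le k<d), \tag{6}$$
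$$[t-d]\;\mathbf 1\{\text{the last edge is marked}\}\;\big(1-z^d(r_d,s_d)\big). \tag{7}$$
In (5) and (6), $r$ ranges over $F\setminus\{0\}$ and $s$ over $F$. Any quantity not yet determined by $\theta$ is multiplied by zero, so the entries are functions of $\theta$. The stated values of $n,m,L,M,D$ follow directly.

Let $z^k$ put the mass $1-[k-1-t]^2$ on $g_k$ and nothing elsewhere. This is a function of $\theta$, and it makes (5)–(7) nonpositive. It is thus a memoryless solution with margin $\eta$.

*Few evaluations do not reveal $s_0$.* For every set $U$ of fewer than $2^d$ vertices of depth $d$, there is a labeling with root label one that vanishes on $U$. This is trivial for depth zero. In the induction step, at most one child of the root has $2^{d-1}$ or more descendants in $U$. Call it $r^*$, choosing any child if there is none. Use $g(r)=1-r/r^*$ at the root, zero labels below $r^*$, and multiples of the inductive labelings below the other children.

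The labelings form a vector space, on which our distribution is uniform. Hence $s_0$ is independent of the labels on $U$. It is also uniform given any adaptive transcript revealing fewer than $2^d$ labels, since adding a multiple of the above labeling leaves that transcript unchanged.

Suppose that at most $Q\le2^d/(128\epsilon)$ evaluations are made before $x(0)$ is fixed. A label is revealed only when a marked edge is found. While fewer than $\Gamma/2$ edges below a vertex have been probed, a new probe succeeds with conditional probability at most $2/\Gamma$. At most $2Q/\Gamma$ vertices receive $\Gamma/2$ or more probes. The expected number of revealed labels is therefore at most $4Q/\Gamma\le2^d/8$.

Let $m_k$ denote $z^k(0,s_{k-1})$ at time $k-1$. Markov's inequality now gives
$$\mathbb Em_1\le1/q+1/8.$$

*Without $s_0$ the inequality is violated.* Let $e_k$ be the mass that $z^k$ puts, at time $k-1$, on functions $g$ with $g(0)\ne s_{k-1}$ and $g(r_k)=s_k$. Such a $g$ agrees with $g_k$ at no more than one point. Since $r_k$ is independent of the instance and of the output at time $k-1$, we have $\mathbb Ee_k\le1/(q-1)$. Consequently $Z=m_1+\sum_{k=1}^de_k$ satisfies $\mathbb EZ<1/4$, and
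$$\Pr\{Z<1/2\}>1/2.$$

At time $k-1$ we have $z^k(r_k,s_k)\le m_k+e_k$. Suppose that (2) holds almost everywhere on $[0,d+1]$. Integrating (5) over $[k-1,k]$ and using (6) at time $k$, by continuity, gives
$$m_{k+1}\le m_k+e_k+2\eta\qquad(k<d).$$
If the last edge is marked, (5) on $[d-1,d+1]$ and (7) similarly give $1\le m_d+e_d+3\eta$. Adding these inequalities yields $Z\ge1-(2d+1)\eta=1/2$.

The last edge is marked with probability $1/\Gamma$, independently of $Z$. So the violation probability exceeds $1/(2\Gamma)\ge\epsilon$ on average over the instances, and hence on some instance.

## C. Proofs of Theorems 9 and 11

Scale the inequality so that $\eta=1$. For $0<\beta\le1/2$, define
$$h=\frac1{8\kappa},\qquad s=\frac{h^3}{10},\qquad \zeta=\Big(\frac{\beta^2}{576\kappa S^{14}}\Big)^{1/s},\qquad \overline p=\Big\lceil\frac{12\kappa S^5}\zeta\Big\rceil,\qquad\Lambda=\overline p\Big(\frac{12S^3}{h\beta}\Big)^2.$$
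Put $\mu(\alpha)=\prod_i(1+h^2\alpha_i^2/2)$. For $|\mathcal I|\le\overline p$, let $\mathcal A(\mathcal I)$ be the set of $\alpha$ supported on $\mathcal I$ with $\mu(\alpha)\le\Lambda$.

Such an $\alpha$ has at most $w=\ln\Lambda/\ln(1+h^2/2)$ nonzero entries, each at most $\sqrt{2\Lambda}/h$. Thus
$$\overline p\le(S/\beta)^C,\qquad w\le C\ln(S/\beta),\qquad|\mathcal A(\mathcal I)|\le\big(1+\overline p\sqrt{2\Lambda}/h\big)^w\le e^{C\ln^2(S/\beta)}. \tag{8}$$
The convex function $\ell(\cdot\,;\theta,v)$ is Lipschitz with constant
$$G=S^2\big(1+5\overline p\sqrt\Lambda/h\big)\big(2^w|\mathcal A(\mathcal I)|\big)^{1/2}.$$

Extend functions on $\Theta$ evenly and 2-periodically in each coordinate. Let $\mathcal K$ be convolution with the product of the triangular densities on $[-h,h]$. Its one-dimensional multiplier at frequency $j\ge1$ is
$$\Big(\frac{\sin(\pi jh/2)}{\pi jh/2}\Big)^2\le\frac1{1+h^2j^2/2}, \tag{9}$$
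by $\sin^2u\le u^2/(1+u^2/3)$. The norms $\|\cdot\|_r$ below refer to the uniform probability measure.

**Lemma 17.** *With $r=2/(1+s)$, we have $\|\mathcal Kg\|_2\le\|g\|_r$ in every dimension.*

*Proof.* By Minkowski's integral inequality, it suffices to treat one coordinate. There, $\mathcal K-\mathbb E$ has norm at most $(1+h^2/2)^{-1}$ on $L^2$, and at most $\sqrt{2/h}$ from $L^1$ to $L^2$. The Riesz–Thorin theorem gives
$$\|\mathcal K-\mathbb E\|_{r\to2}^2\le(1+h^2/2)^{-2(1-s)}(2/h)^s\le e^{-0.8h^2}\le\frac{1-s}{1+s}=r-1.$$
Here we used $h\le1/8$ and $\ln(2/h)\le1/h$. Therefore
$$\|\mathcal Kg\|_2^2\le(\mathbb Eg)^2+(r-1)\|g-\mathbb Eg\|_r^2\le\|g\|_r^2.$$
The last step is the martingale convexity inequality of [19], valid for $1<r\le2$. □

**Lemma 18.** *Suppose that $x^*$ is as in Theorem 9, that $|\mathcal I|\le\overline p$, and that $\mathcal I$ contains every $i$ with $\iota_i\ge\zeta$. Then some $c^*$ supported on $\mathcal A(\mathcal I)$ satisfies $\|c^*\|\le S$ and*
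$$\mathbb E\max_{v\in\Omega}\ell(c^*;\theta,v)\le\beta.$$

*Proof.* We first bound the influences. There are at most $2S^3$ entries $f$, each bounded by $S$. The inner and outer balls of $X$ show that each is $2\kappa S^2$-Lipschitz in the maximum norm. Hence $\sum_i|\partial_if|\le2\kappa S^2$ almost everywhere. Since $\mathbb E|f(\theta)-f(\theta^{(i)})|\le\mathbb E|\partial_if|$,
$$\sum_i\iota_i\le4\kappa S^5. \tag{10}$$

Let $\mathbb E_i$ average over coordinate $i$, and let $\mathbb E'$ average over all coordinates outside $\mathcal I$. By Parseval's identity, Lemma 17, and $\|g\|_r^2\le\|g\|_1^{1+s}\|g\|_\infty^{1-s}$,
$$\|\mathcal Kf-\mathbb E'\mathcal Kf\|_2^2\le\sum_{i\notin\mathcal I}\|\mathcal K(f-\mathbb E_if)\|_2^2\le2S\sum_{i\notin\mathcal I}\iota_i^{1+s}\le8\kappa S^6\zeta^s.$$
Write $\widetilde V=\mathcal KV$. Let $\theta'$ be $\theta$ resampled outside $\mathcal I$, and put $\Delta=\max_{x\in X}\|\widetilde V(x,\theta)-\widetilde V(x,\theta')\|$. Summing over the entries gives
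$$\mathbb E\Delta\le12S^7\sqrt{\kappa\zeta^s}=\beta/2. \tag{11}$$

Next we smooth the solution. Since $\Omega$ is invariant under sign changes, the extension of $x^*$ still has margin one. The convolution moves $\theta$ by at most $h$ in the maximum norm. Hence $\|\widetilde V-V\|\le1/8$ on $X\times\Theta$, and $y=\mathcal Kx^*$ has margin $7/8$. It follows that
$$\widetilde V(y(\theta'),\theta')+W\Big(\sum_{i\in\mathcal I}v_i\partial_iy(\theta')\Big)\preceq-\tfrac34I\qquad(v\in\Omega),$$
where we used that a rate remains admissible when some of its coordinates are set to zero.

Replace the second argument of $\widetilde V$ by $\theta$, average over $\theta'$, and return to $V$. For $\overline y=\mathbb E'y$, the left side of (1) is then
$$\preceq\big(-\tfrac58+\mathbb E[\Delta\mid\theta]\big)I\qquad(v\in\Omega). \tag{12}$$

Finally we truncate. As $\overline y=\mathcal K\mathbb E'x^*$, its coefficients satisfy $\sum_\alpha\mu(\alpha)^2\|c_\alpha\|^2\le S^2$ by (9). Let $c^*$ retain those in $\mathcal A(\mathcal I)$, and let $e$ be the remainder of the series. Using $\|\alpha\|^2\le2\mu(\alpha)/h^2$, we obtain
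$$\mathbb E\|e\|^2\le\frac{S^2}{\Lambda^2},\qquad\sum_{i\in\mathcal I}\mathbb E\|\partial_ie\|^2\le\frac{2\pi^2S^2}{h^2\Lambda}.$$
For every $v\in\Omega$, removing $e$ changes (1) by at most $S^2(\|e\|+\sum_{i\in\mathcal I}\|\partial_ie\|)$ in norm. The expectation of this bound is at most $(6S^3/h)\sqrt{\overline p/\Lambda}=\beta/2$. Together with (11) and (12), this proves the lemma. □

For Theorem 9, take $\beta=\epsilon/2$ and $\mathcal I=\{i:\iota_i\ge\zeta\}$, which has at most $\overline p$ elements by (10). A violation of (1) implies $\ell\ge1/2$. Lemma 18, Markov's inequality, and (8) give the theorem.

We turn to Theorem 11.

(a) Each sample used to estimate $\iota_i$ lies in $[0,4S^4]$. By Hoeffding's inequality, $\mathrm O(S^8\zeta^{-2}\ln(2p/\delta))$ samples per index suffice. The remaining steps are bounded by (8).

(b) With probability at least $1-\delta/2$, all estimates are accurate. An index with $\iota_i\ge\zeta$ then has estimate at least $2\zeta/3$. Every index with such an estimate has $\iota_i\ge\zeta/3$, and by (10) there are at most $\overline p$ of them. So Lemma 18 applies.

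For a convex $G$-Lipschitz loss on a ball of radius $S$, the averaged stochastic subgradient method has expected suboptimality at most $SG/\sqrt k$ after $k$ steps [13, 14]. The result of Step 2 thus has expected loss at most $2\beta$ and expected violation probability at most $4\beta$. Each attempt fails with probability at most $4\beta N'=1/2$, so all $R$ attempts fail with probability at most $\delta/2$.

(c) A polynomial with violation probability above $\epsilon$ passes Step 3 with probability at most $(1-\epsilon)^{N'}\le\delta/R$. Sum over the attempts.

The same proof applies to the loss $\max_v\ell$, which gives the variant with the worst rate.

## D. Proof of Corollary 13

By Theorem 5 (b), the algorithm never stops. Whether window $a$ fails is determined before window $a+2$ starts. Apply Lemma 16 and the strong law for bounded martingale differences to the even and odd windows separately. Almost surely, the upper asymptotic fraction of failed windows is at most $\epsilon/2$. Each affects two intervals of length $T$, so the upper fraction of affected time is at most $\epsilon$.

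Let $\Psi$ be the left side of (3), and put $U=\xi^{\mathrm T}Q^{-1}\xi$. Then $\dot U=\xi^{\mathrm T}Q^{-1}\Psi Q^{-1}\xi$. On unaffected intervals, $\dot U\le-(\eta/2)U$. At almost all times, $\dot U\le cU$, where
$$c=(2b_0+K/\tau+1/T)/q.$$
With $\epsilon=\eta/(2\eta+4c)$, it follows that
$$\limsup_{t\to\infty}t^{-1}\ln U(t)\le-(1-\epsilon)\eta/2+\epsilon c=-\eta/4.$$
Since $\|\xi\|^2\le U$, the decay estimate follows. The complexity statement is Theorem 5 (a).
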